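# How Hard Is It to Tell Whether Inverse Entailment Misses a Hypothesis?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine the complexity of deciding whether inverse entailment derives every correct hypothesis clause for a given function-free background theory $B$ and example $E$. The problem is 3NEXPTIME-complete, even for definite programs $B$. Under any fixed arity bound of at least four it is 2NEXPTIME-complete, even if $B$ is a set of ground facts and $E$ a ground atom. In these two cases the shortest missed hypothesis can be triply and doubly exponentially long, and we give upper bounds of the same exponential height. Under the same arity bound, it is 2NEXPTIME-complete to decide whether every clause that implies a given function-free definite clause also subsumes it. If $B$, $E$ and the hypotheses are all definite, the bounds for general theories drop by exactly one exponential, both for inverse entailment and for saturant generalization.

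## 1. Introduction

In this paper we prove lower bounds for any exact criterion for the completeness of inverse entailment. This rule [Muggleton, 1995] looks for a clause $H$ with $B\wedge H\models E$ by generalizing a set of ground literals, the bottom set. Yamamoto [1997] proved that, when $B\not\models E$, it finds precisely the clauses which subsume $E$ relative to $B$. He gave a similar description of the saturant generalization of [Rouveirol, 1992]. Both rules can miss correct hypotheses.

Yamamoto's aim was to relax the known conditions under which nothing is missed, namely one of his own and one from [Furukawa *et al.*, 1997]. For empty $B$, a clause $E$ for which nothing is missed is called *self-saturated* [Muggleton and Page, 1994]. A sufficient condition for this is that no predicate occurs in $E$ with both signs [Gottlob, 1987]. Later work, such as [Muggleton, 1998; Inoue, 2004; Yamamoto *et al.*, 2012], changed the rule in order to obtain more hypotheses. We know of no earlier complexity classification of the question whether the original rule suffices for given $B$ and $E$.

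Our main result is that, without function symbols, this question is 3NEXPTIME-complete. With predicates of arity at most four it is 2NEXPTIME-complete, already for a database $B$ of ground facts and a ground atom $E$. In that case the bottom set is simply the clause $E\leftarrow B$. Nevertheless, there are such databases of size polynomial in $m$ for which inverse entailment is incomplete but finds every correct hypothesis with fewer than $2^{2^m}$ variables. The hypotheses here are arbitrary clauses, as in Yamamoto's theorem.

The closest results concern homomorphisms from a product of explicitly listed structures. Willard [2010] proved that problem NEXPTIME-complete, and ten Cate and Dalmau [2012] did so for bounded arity. From these proofs we take the idea of reading elements of a product as coordinates of a tiling, and of splitting the successor relation by the position of the carry. Our lowest bound, NEXPTIME-hardness in the definite case, is essentially their result in another form. Our upper bounds use the least generalization of [Plotkin, 1970], and are related to the finiteness arguments in [Idestam-Almquist, 1995; Nienhuys-Cheng and de Wolf, 1996].

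The higher lower bounds need two more steps. First, there are exponentially or doubly exponentially many factors, so the carry positions must be generated inside the product. Second, the factors and the target cannot be chosen independently: the factors are all models of one theory, and the target is their common part. Section 4.3 overcomes this using ground facts alone.

Section 2 fixes the notation. Section 3 states the main theorem and proves the upper bounds. Section 4 proves the lower bounds for inverse entailment, and Section 5 treats the definite case and saturant generalization. Section 6 concludes.

## 2. Preliminaries

### 2.1. Logic and complexity

All clauses are function-free and have no equality. Constants are allowed. We regard a clause as a set of literals. Its *body* is the set of atoms occurring negatively, and it is *definite* if it has exactly one positive literal. A clause $H$ *subsumes* a set of literals $K$ if $H\theta\subseteq K$ for some substitution $\theta$.

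A *pair* $(B,E)$ consists of a finite clausal theory $B$ and a clause $E$ with $B\not\models E$. Let $\sigma$ replace the variables of $E$ with new constants, and let $\overline E$ be the conjunction of the negated literals of $E\sigma$. Let $D$ be the set of constants of $B\wedge\overline E$, with one constant added if there is none. Ground atoms and Herbrand models are taken over $D$.

A *hypothesis* is a clause whose predicates and constants occur in $B$ or $E$. It *explains* $E$ if $B\wedge H\models E$. It is *correct* if, in addition, $B\wedge H$ is consistent. By Herbrand's theorem, $H$ explains $E$ iff $H$ is false in every Herbrand model of $B\wedge\overline E$.

Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $k$NEXPTIME is nondeterministic time $\exp_k(n^{O(1)})$. Hardness refers to polynomial-time many-one reductions.

### 2.2. The two rules

We follow [Yamamoto, 1997].

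**Definition.** The *bottom set* $\mathrm{Bot}(E,B)$ consists of the ground literals $L$ with $B\wedge\overline E\models\neg L$. *Inverse entailment derives* $H$ if $H$ subsumes $\mathrm{Bot}(E,B)$.

**Definition.** Let $B$ and $E$ be definite. Let $A_E$ be the head of $E\sigma$, and let $M_0$ be the least Herbrand model of $B$ containing the body of $E\sigma$. *Saturant generalization derives* a definite clause $H$ if $H$ subsumes $A_E\leftarrow M_0$.

## 3. Completeness for a Given Example

**Definition.** Fix a rule and a class of hypotheses. A correct hypothesis in the class is *missed* if the rule does not derive it. The rule is *complete for* $(B,E)$ if no hypothesis is missed.

**Example 1.** Let $B=\{q(a),r(a,b),r(b,c)\}$ and $E=q(c)$. The bottom set is $E\leftarrow B$. Inverse entailment misses $q(y)\leftarrow q(x),r(x,y)$. So ground facts do not guarantee completeness when recursive hypotheses are admitted.

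A *setting* specifies a rule, a class of hypotheses and a class of pairs. Below, $n$ is the length of a pair.

**Definition.** A setting has *height* $k$ if the following hold for some constants $c,\varepsilon>0$.

1. Deciding completeness for a given pair is $k$NEXPTIME-complete.
2. Whenever a hypothesis is missed, one of length at most $\exp_k(n^c)$ is missed.
3. There are arbitrarily long pairs for which some hypothesis is missed, but none with fewer than $\exp_k(n^\varepsilon)$ variables.

**Theorem 1.** *The function-free settings below have the indicated heights. "Bounded" refers to any fixed arity bound of at least four.*

| | Rule | Hypotheses | Pairs | Bounded arity | Any arity |
|---|---|---|---|---|---|
| (a) | inverse entailment | all clauses | all pairs, or definite $B$ and $E$ | 2 | 3 |
| (b) | inverse entailment | definite | all pairs | 2 | 3 |
| (c) | either rule | definite | definite $B$ and $E$ | 1 | 2 |

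*For bounded arity, the height in (a) remains 2 if $B$ is a set of ground facts and $E$ a ground atom. It also remains 2 if $B$ is empty and $E$ is a definite clause without constants.*

We begin with the upper bounds. Let $G_1,\dots,G_l$ be ground clauses over $D$. For $f\in D^l$, let $x_f$ be the constant $a$ if $f=(a,\dots,a)$ and $a$ occurs in $B$ or $E$. Otherwise let $x_f$ be a new variable. The *product* of the $G_j$ contains $\pm p(x_{f_1},\dots,x_{f_r})$ iff each $G_j$ contains $\pm p(f_1(j),\dots,f_r(j))$.

The product subsumes $G_j$ by $x_f\mapsto f(j)$. If a hypothesis $H$ satisfies $H\theta_j\subseteq G_j$ for all $j$, then it subsumes the product by $\xi\mapsto x_{(\xi\theta_1,\dots,\xi\theta_l)}$.

**Lemma 1.** *In each setting of Theorem 1, the decision problem belongs to the stated class and condition 2 holds.*

*Proof.* Let $\beta$ be the number of ground atoms. It is $n^{O(1)}$ for bounded arity and at most $2^{n^{O(1)}}$ in general. We construct a family $\mathcal K$ of explaining hypotheses in the class, such that every explaining hypothesis in the class subsumes a member of $\mathcal K$.

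For a Herbrand interpretation $M$, let $G_M$ consist of the ground literals false in $M$. A hypothesis is false in $M$ iff it subsumes $G_M$. Let $K$ be the product of the $G_M$ over all Herbrand models of $B\wedge\overline E$. Then a hypothesis explains $E$ iff it subsumes $K$, and $K$ has at most $(2\beta)^{2^\beta}$ literals. For (a), take $\mathcal K=\{K\}$. For (b), take all clauses formed from the body of $K$ and one of its positive literals.

For (c), consider sequences $A_1,\dots,A_l$ of distinct ground atoms with the same predicate. Let $M_j$ be the least model of $B$ containing $M_0\cup\{A_1,\dots,A_j\}$. Whenever $A_E\in M_l$, put the product of the clauses $A_j\leftarrow M_{j-1}$ into $\mathcal K$. This product is definite, and it explains $E$ because it implies all its factors.

Conversely, let a definite $H$ explain $E$. As long as $A_E\notin M_{j-1}$, the model $M_{j-1}$ falsifies an instance of $H$. Choose its head as $A_j$. This stops within $\beta$ steps, and $H$ subsumes the resulting product. There are at most $(\beta+1)^\beta$ products, each with at most $(2\beta)^\beta$ literals.

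In all three cases, suppose that $H$ is missed and subsumes $K'\in\mathcal K$. Then $K'$ is consistent with $B$, since $H\models K'$. It is not derived, since otherwise $H$ would be. Thus $K'$ is missed, which proves condition 2.

It also follows that the rule is complete iff every member of $\mathcal K$ is derived or is inconsistent with $B$. The first alternative is certified by one substitution. The second is certified by a falsifying substitution for each Herbrand model of $B$. Constructing $\mathcal K$ and checking the certificates takes time $\exp_2((n+\beta)^{O(1)})$ in (a) and (b), and $\exp_1((n+\beta)^{O(1)})$ in (c). ∎

## 4. Lower Bounds for Inverse Entailment

### 4.1. A grid inside a power

A *tiling system* $\mathcal T$ consists of a finite set $\Delta$, relations $\mathit{Hor},\mathit{Ver}\subseteq\Delta^2$, and subsets $\Delta_0,\Delta_1\subseteq\Delta$. An *$N$-tiling* is a map $\mathrm{tile}:\{0,\dots,N-1\}^2\to\Delta$ such that horizontally consecutive values are in $\mathit{Hor}$, vertically consecutive values are in $\mathit{Ver}$, $\mathrm{tile}(0,0)\in\Delta_0$ and $\mathrm{tile}(0,N-1)\in\Delta_1$. We use the standard encoding of a computation by the rows of a tiling, in the following form.

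**Theorem 2 (see [van Emde Boas, 1997]).** *For every language in $k$NEXPTIME there are a polynomial $p$ and a polynomial-time map $x\mapsto\mathcal T_x$ such that, for every $N\ge\exp_k(p(|x|))$, the word $x$ is in the language iff $\mathcal T_x$ has an $N$-tiling.*

We define a fixed structure $\mathbf A$ with fourteen elements of three kinds: *links* $[u,v]$, *cursors* $\langle\rho,u\rangle$ and *cells* $(x,y)$. Here $u,v,x,y\in\{0,1\}$ and $\rho\in\{<,=,>\}$. Put
$$I_<=\{(1,0)\},\qquad I_==\{(0,1)\},\qquad I_>=\{(0,0),(1,1)\}.$$
The relations of $\mathbf A$ are as follows.

- $\mathrm{start}$ holds of $\langle =,0\rangle$, $\mathrm{first}$ of the cell $(0,0)$, and $\mathrm{last}$ of the cell $(0,1)$.
- For $\delta\in\{0,1\}$, $\mathrm{step}_\delta$ holds of $(\langle\rho,u\rangle,[u,v],\langle\rho',v\rangle)$. Here $\rho'$ is the result of comparing $v$ with $\delta$ if $\rho$ is $=$, and $\rho'$ is $\rho$ otherwise.
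- $\mathrm{hor}$ holds of $(\langle\rho,u\rangle,[u,1],(x,y),(x',y))$ for $(x,x')\in I_\rho$.
- $\mathrm{ver}$ holds of $(\langle\rho,u\rangle,[u,1],(x,y),(x,y'))$ for $(y,y')\in I_\rho$.

From $\mathcal T$ we define a structure $\mathbf C$ on $\Delta\cup\{\mathrm{yes},\mathrm{no}\}$.

- $\mathrm{start}=\{\mathrm{yes}\}$, $\mathrm{first}=\Delta_0$ and $\mathrm{last}=\Delta_1$.
- Each of $\mathrm{step}_\delta$, $\mathrm{hor}$ and $\mathrm{ver}$ contains all tuples whose first two entries are not both yes.
- If the first two entries are yes, then $\mathrm{step}_\delta$ requires the third to be yes. The relations $\mathrm{hor}$ and $\mathrm{ver}$ require the last two entries to be in $\mathit{Hor}$ and $\mathit{Ver}$, respectively.

Fix $m\ge1$, and put $W=\{0,1\}^m$ and $N=2^{2^m}$. For $w=w_1\cdots w_m\in W$, put $w_0=0$ and $w_{m+1}=1$. The words of $W$, in lexicographic order, index the binary digits of a number below $N$, starting from the least significant digit.

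The power $\mathbf A^W$ consists of all functions $W\to\mathbf A$, with relations defined coordinatewise. We name three families of its elements:
$$
\begin{aligned}
\ell_t(w)&=[w_t,w_{t+1}] &&(0\le t\le m),\\
\kappa_\pi(w)&=\langle\mathrm{cmp}(w_1\cdots w_t,\pi),\,w_t\rangle &&(\pi\in\{0,1\}^t,\ 0\le t\le m+1),\\
c_{a,b}(w)&=(\text{digit } w\text{ of }a,\ \text{digit }w\text{ of }b) &&(0\le a,b<N).
\end{aligned}
$$
Here cmp is lexicographic comparison. We write $\epsilon$ for the empty word.

**Lemma 2.** *The following hold in $\mathbf A^W$.*

1. *The relations start, first and last hold exactly of $\kappa_\epsilon$, $c_{0,0}$ and $c_{0,N-1}$, respectively.*
2. *$\mathrm{step}_\delta(\kappa_\pi,\ell_t,f)$ holds iff $t=|\pi|$ and $f=\kappa_{\pi\delta}$.*
3. *$\mathrm{hor}(\kappa_\pi,\ell_t,f,f')$ holds iff $|\pi|=t=m$ and $(f,f')=(c_{a,b},c_{a+1,b})$ for some $a,b$ such that $\pi$ is the position of the lowest zero digit of $a$. The same holds for ver in the second coordinate.*

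*Proof.* Part 1 is immediate. The $m+2$ functions $w\mapsto w_t$ are distinct. In parts 2 and 3 the cursor and the link share the bit $u$ in every coordinate, which forces $t=|\pi|$. The definition of $\mathrm{step}_\delta$ then extends a lexicographic comparison by one letter.

In part 3 we also need $w_{t+1}=1$ for all $w$, so $t=m$. The sets $I_\rho$ now say that the digits below $\pi$ change from 1 to 0, digit $\pi$ changes from 0 to 1, and the other digits stay the same. ∎

### 4.2. Representing a tiling problem by a pair

Let $\mathbf A_0$ and $\mathbf A_1$ be copies of $\mathbf A$, and write $a_i$ for the copy of $a$ in $\mathbf A_i$. Let $U$ be the universe of the disjoint union of $\mathbf A_0$, $\mathbf A_1$ and $\mathbf C$. Let $F$ be the set of ground facts of this union. It does not depend on $m$, and its size is polynomial in that of $\mathcal T$. Put
$$\Omega=\{0,1\}\times W,\qquad \lambda_t(i,w)=\ell_t(w)_i .$$

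Let $Q$ be the set of atoms obtained from the facts of $\mathbf A^W$ by treating every element as a variable. We write $x_t$ for the variable $\ell_t$. The set $Q$ will occur only in hypotheses, so the reductions never construct it.

**Lemma 3.**

1. *For every $\omega\in\Omega$ there is a substitution $\theta$ with $Q\theta\subseteq F$ and $x_t\theta=\lambda_t(\omega)$ for all $t$.*
2. *If $Q\theta\subseteq F$ and $x_t\theta=\mathrm{yes}$ for all $t$, then $\mathcal T$ has an $N$-tiling.*

*Proof.* For part 1 and $\omega=(i,w)$, send $f$ to $f(w)_i$.

In part 2, every atom containing some $x_t$ is sent into $\mathbf C$. Hence $\kappa_\epsilon$ is sent into $\mathbf C$, and start forces its image to be yes. By Lemma 2(2) and induction, all $\kappa_\pi$ are sent to yes. By Lemma 2(1) and 2(3), the images of the $c_{a,b}$ form a tiling. ∎

For the converse direction we must merge many instances of a hypothesis into one.

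**Definition.** Let $X$ be a set of functions $\Omega\to U$ containing all constant functions. An *evaluation* of $X$ is a map $\varphi:X\to U$ with three properties.

- (V1) A constant function is sent to its value.
- (V2) If $R(f_1(\omega),\dots,f_r(\omega))\in F$ for all $\omega$, then $R(\varphi(f_1),\dots,\varphi(f_r))\in F$.
- (V3) If there is a $t$ with $f(\omega)\in\{\lambda_t(\omega),\mathrm{yes}\}$ for all $\omega$, then $\varphi(f)=\mathrm{yes}$.

We call $(\mathcal T,m)$ *$\nu$-good* if every such $X$ with at most $\nu$ nonconstant members has an evaluation.

Let $\mathcal T_*$ have the tiles white and black, with $\mathit{Hor}=\Delta^2$, with equality as $\mathit{Ver}$, and with $\Delta_0=\{\text{white}\}$ and $\Delta_1=\{\text{black}\}$. It has no $N$-tiling.

**Lemma 4.** *If $\mathcal T$ has an $N$-tiling, then $(\mathcal T,m)$ is $\nu$-good for every $\nu$. Moreover, $(\mathcal T_*,m)$ is $(N-1)$-good.*

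*Proof.* Call $f$ *straight* if $f(i,w)\in\mathbf A_i$ for all $(i,w)$. A straight $f$ is nonconstant. Let $f^\circ\in\mathbf A^W$ be the function $w\mapsto f(0,w)$, with $\mathbf A_0$ identified with $\mathbf A$.

Given a tiling, define $h:\mathbf A^W\to\mathbf C$ by $h(\ell_t)=h(\kappa_\pi)=\mathrm{yes}$ and $h(c_{a,b})=\mathrm{tile}(a,b)$, with value no elsewhere. By Lemma 2, $h$ is a homomorphism.

For $\mathcal T_*$, the set $X$ has fewer than $N$ straight members. So some $c_{0,b_0}$ differs from $f^\circ$ for every straight $f\in X$. Let $\mathrm{tile}(a,b)$ be black if $a=0$ and $b>b_0$, and white otherwise. Every violated tiling condition involves the position $(0,b_0)$. Thus the same definition of $h$ preserves all tuples that avoid $c_{0,b_0}$.

In both cases, order $\Omega$ and put
$$
\varphi(f)=\begin{cases}
\text{the first value of } f \text{ lying in }\mathbf C&\text{if there is one},\\
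h(f^\circ)&\text{if } f\text{ is straight},\\
\text{the first value of } f&\text{otherwise.}
\end{cases}
$$
Property (V1) is clear. In (V2), the values $f_1(\omega),\dots,f_r(\omega)$ lie in the same one of the three structures, for each $\omega$. So the same case applies to all the $f_j$. Then $\varphi$ either evaluates them at a common $\omega$, or applies $h$ to a tuple which $h$ preserves. In (V3), either the first value of $f$ in $\mathbf C$ is yes, or $f=\lambda_t$ and $\varphi(f)=h(\ell_t)=\mathrm{yes}$. ∎

**Definition.** For a given rule and class of hypotheses, a pair *represents* $(\mathcal T,m)$ if the following hold.

- (R1) If $\mathcal T$ has no $N$-tiling, some hypothesis is missed.
- (R2) If $(\mathcal T,m)$ is $\nu$-good, every explaining hypothesis in the class with at most $\nu$ variables is derived.

Lemma 4 gives at once:

**Lemma 5.** *If a pair represents $(\mathcal T,m)$, the rule is complete for it iff $\mathcal T$ has an $N$-tiling. If it represents $(\mathcal T_*,m)$, some hypothesis is missed, and every missed hypothesis has at least $N$ variables.*

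All our proofs of (R2) have the same form. We choose a ground substitution $\theta_\omega$ for $H$ for each $\omega\in\Omega$. The *trace* of a term $\xi$ of $H$ is the function $\omega\mapsto\xi\theta_\omega$. At most $\nu$ traces are nonconstant, so we can fix an evaluation $\varphi$ defined on all $U$-valued traces. We extend it to a map $\Phi$ on all traces which sends constant traces to their values. Replacing each term by the image of its trace is then a substitution, also written $\Phi$. Atoms with a predicate of $F$ are handled by (V2).

### 4.3. Ground facts

We want each model to mark the elements $\lambda_t(\omega)$ for some $\omega$, while the bottom set marks only yes. With ground facts, the only available case distinction is whether an unlisted atom is true or false. A hypothesis may combine such distinctions in ways we do not intend. We therefore add dummy constants to which those combinations can be mapped.

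For $\omega=(i,w)$, put $\omega[0]=i$ and $\omega[r]=w_r$ for $1\le r\le m$. A *token of level $t$* is a tuple $\tau=(t,a)$ with $a$ in the range of $\lambda_t$. The equation $\lambda_t(\omega)=a$ is equivalent to a conjunction of two or three equations $\omega[r]=\delta$. For each of them we introduce a *test* $j=(\tau,r,\delta)$ of level $t$. There are $O(m)$ tokens and tests.

The constants are the elements of $U$, the tokens, a constant ok, a *dummy* $d_j$ for each test, and $u_0,\dots,u_m,y_0,y_1,z_0,z_1$. Let $P_t$ consist of ok, the tokens of level $t$, and the dummies of the tests of level $t$. Put
$$P=\bigcup_tP_t,\qquad Y=\{y_0,y_1,u_0,\dots,u_m\},\qquad Z=\{z_0,z_1,u_0,\dots,u_m\}.$$

The example is $E=q(z_0)$. The theory $B$ consists of $F$ and the following facts.

- (B1) $q(a)$ for every constant $a$ other than $y_0,z_0,u_0,\dots,u_m$.
- (B2) $\mathrm{on}((t,a),a)$ for each token, $\mathrm{on}(\mathrm{ok},\mathrm{yes})$, and $\mathrm{on}(d_j,a)$ for all tests $j$ and all $a\in U$.

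For each test $j=(\tau,r,\delta)$ of level $t$ there is a predicate $\mathrm{test}_j$ with these facts.

- (B3) $\mathrm{test}_j(\tau,u_r,z_0)$ if $\delta=1$, and $\mathrm{test}_j(\tau,y_1,u_r)$ if $\delta=0$.
- (B4) $\mathrm{test}_j(\tau',y_1,z_0)$ for each $\tau'\in P_t\setminus\{\tau\}$ that is not a dummy.
- (B5) $\mathrm{test}_j(d_{j'},y,z)$ for $d_{j'}\in P_t$, $y\in Y$ and $z\in Z$, provided that $j'\ne j$ or $y=y_0$ or $z=z_1$.

The pair has arity four and is computable in time polynomial in $m$ and the size of $\mathcal T$. Its bottom set is $E\leftarrow B$.

**Theorem 3.** *This pair represents $(\mathcal T,m)$ for inverse entailment, both over all hypotheses and over the constant-free ones.*

*Proof of (R1).* Take new variables $v_t,\eta_j,\zeta_j$. Let $H_0$ have the positive literals $q(\zeta_j)$ for all tests $j$. Its body consists of $Q$, the atoms $\mathrm{on}(v_t,x_t)$ for $0\le t\le m$, and the atoms
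$$\mathrm{test}_j(v_t,\eta_j,\zeta_j),\quad q(\eta_j)\qquad(j\text{ a test of level }t,\ 0\le t\le m).$$
The interpretation making every atom true satisfies $B\wedge H_0$.

Let $M$ be a Herbrand model of $B\wedge\neg E$. Define $\omega$ by $\omega[r]=1$ iff $q(u_r)\in M$. Instantiate $Q$ by Lemma 3(1), and $v_t$ by the token $(t,\lambda_t(\omega))$. Take $\eta_j,\zeta_j$ from the unique matching fact in (B3) or (B4). All tests of these tokens agree with $\omega$. Therefore every $q(\eta_j)$ becomes true and every $q(\zeta_j)$ false, and $H_0$ is false in $M$. So $H_0$ is correct.

Suppose that $H_0\theta\subseteq(E\leftarrow B)$. Then $\zeta_j\theta=z_0$. Also $\eta_j\theta=y_1$, since no other element of $Y$ has a $q$-fact. So $\mathrm{test}_j(v_t\theta,y_1,z_0)\in B$ for every test $j$ of level $t$, and in particular $v_t\theta\in P_t$. A token fails this condition at its own tests, and $d_j$ fails it at $j$. Hence $v_t\theta=\mathrm{ok}$ and $x_t\theta=\mathrm{yes}$. Lemma 3(2) gives a tiling.

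*Proof of (R2).* Let $H$ explain $E$. Each
$$M_\omega=B\cup\{q(u_r)\mid\omega[r]=1\}$$
is a model of $B\wedge\neg E$. Choose $\theta_\omega$ falsifying $H$ in $M_\omega$. Call a trace $f$ *true* if $q(f(\omega))\in M_\omega$ for every $\omega$, and *false* if this holds for no $\omega$.

For a nonconstant trace $f$, define $\Phi(f)$ by the following disjoint cases.

1. If $f$ is $U$-valued, take $\varphi(f)$.
2. If $f$ is $P$-valued, use the first applicable item.
   - (i) If $f$ takes a dummy value, take one such value.
   - (ii) If $f$ takes tokens of two different levels, take any dummy.
   - (iii) If there are $\omega$ and a test $j=(f(\omega),r,\delta)$ with $\omega[r]\ne\delta$, take one such $d_j$.
   - (iv) Otherwise take ok.
3. If $f$ is $Y$-valued and takes $y_0$ or $y_1$, take $y_1$ if $f$ is true, and $y_0$ otherwise.
4. If $f$ is $Z$-valued and takes $z_0$ or $z_1$, take $z_0$ if $f$ is false, and $z_1$ otherwise.
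5. If all values of $f$ are among the $u_r$, take $u_0$.
6. In all other cases take $y_1$.

The map $\Phi$ sends $Y$-valued, $Z$-valued and $P_t$-valued traces into $Y$, $Z$ and $P_t$, respectively. All $q(u_r)$ are false at the all-zero $\omega$ and true at the all-one $\omega$. Consequently:

(∗) A true $Y$-valued trace is sent to $y_1$. A false $Z$-valued trace is sent to $z_0$. No true trace is sent to $y_0$, $z_0$ or any $u_r$.

We check that $\Phi$ sends the body of $H$ into $B$. For $q$-atoms this follows from (∗) and (B1). In the other atoms we write traces in place of terms.

Consider $\mathrm{on}(f,g)$. Here $f$ is $P$-valued and $g$ is $U$-valued. If $\Phi(f)$ is a dummy, (B2) applies. If $f$ is constant and not a dummy, then $g$ is constant too, and the image is a fact. Otherwise case 2(iv) applies to $f$. Then there is one $t$ such that every $f(\omega)$ is ok or $(t,\lambda_t(\omega))$. By (V3), the image is $\mathrm{on}(\mathrm{ok},\mathrm{yes})$.

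Consider $\mathrm{test}_j(f,g,g')$, where $j=(\tau,r,\delta)$ has level $t$. The three traces are $P_t$-valued, $Y$-valued and $Z$-valued, so case 2(ii) does not apply to $f$. There are five possibilities.

- *$f$ is constant and not a dummy.* Then $g$ and $g'$ are constant, and the image is a fact.
- *$\Phi(f)$ is a dummy other than $d_j$.* Then (B5) applies.
- *$\Phi(f)=d_j$, and $f(\omega)=d_j$ for some $\omega$.* Then $g(\omega)=y_0$ or $g'(\omega)=z_1$. Hence $\Phi(g)=y_0$ or $\Phi(g')=z_1$, and (B5) applies.
- *$\Phi(f)=d_j$ by case 2(iii).* Then $f(\omega)=\tau$ and $\omega[r]\ne\delta$ for some $\omega$. Since $f$ is nonconstant and takes no dummy, (B4) gives an $\omega'$ with $g(\omega')=y_1$ and $g'(\omega')=z_0$. If $\delta=1$, then $g(\omega)=u_r$ shows that $g$ is not true, so $\Phi(g)=y_0$. If $\delta=0$, then $g'(\omega)=u_r$ shows that $g'$ is not false, so $\Phi(g')=z_1$. Again (B5) applies.
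- *$\Phi(f)=\mathrm{ok}$ by case 2(iv).* By (B3) and (B4), $g$ is true and $g'$ is false. By (∗), the image is $\mathrm{test}_j(\mathrm{ok},y_1,z_0)$.

It remains to send the positive literals to $E$. The clause $H$ is false in the model consisting of all atoms except $E$. So each positive literal has the form $q(\xi)$, where $\xi$ is a variable or $z_0$.

The clause $H$ is also false in $B\cup\{q(a)\mid a\ne z_0\}$, and a falsifying substitution must send $\xi$ to $z_0$. In that model $z_0$ occurs only as the third argument of test atoms. Hence $\xi$ can occur in the body of $H$ only in such positions. If it does occur there, its trace is $Z$-valued and false, so $\xi\Phi=z_0$ by (∗). If it is a variable absent from the body, we reset its image to $z_0$. Thus $H$ subsumes $E\leftarrow B$. ∎

Here $N=\exp_2(m)$. So Theorem 2 and Lemma 5 prove conditions 1 and 3 for height 2, with membership supplied by Lemma 1. This settles row (a) for bounded arity, including the case of ground facts.

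Now replace the constants of $E\leftarrow B$ with distinct variables, and call the resulting definite clause $E'$. The theory $\overline{E'}$ is a renaming of $B\wedge\neg E$. The hypotheses for $(\emptyset,E')$ are the constant-free ones. By Theorem 3, this pair also represents $(\mathcal T,m)$, which proves the last sentence of Theorem 1.

**Corollary 1.** *For any fixed arity bound of at least four, it is 2NEXPTIME-complete to decide whether every clause implying a given function-free definite clause also subsumes it.*

*Proof.* Tautologies are trivial no-instances, since a unit clause with a new predicate implies them. For a nontautological clause $E$, we only need to show that a clause $H$ containing a symbol foreign to $E$ cannot imply $E$.

Add a new element to a Herbrand model of $\overline E$, and let every foreign constant or function take that value. Choose a literal of $H$ containing a foreign symbol. Give all atoms involving the new element or a foreign predicate the truth value which satisfies this literal. Then $H$ is true and $E$ is false. ∎

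### 4.4. Theories with rules

With rules in $B$, the parameter $m$ can be exponential in the length of the pair. We name each $t\in\{0,\dots,m\}$ by a tuple $\hat t$ of new constants, in one of two ways.

- In the *unary version*, $\hat t$ is a single constant.
- In the *binary version*, $m=2^s$. For $t<m$, the tuple $\hat t$ is the $s$-digit binary notation of $t$, and $\hat m=(2,\dots,2)$.

Let $*$ be another new constant, and let $E=e$ be a new propositional atom. The theory $B^\vee$ consists of $F$ and the following clauses, where $i,u,v$ range over $\{0,1\}$ and $\bar y$ is a tuple of distinct variables.

- (C1) $\mathrm{link}(\mathrm{yes},\bar y)$, and, for each $a\in U$, the atoms $\mathrm{link}(a,\bar y)$ with one variable replaced by $*$.
- (C2) $\bigvee_{i,v}\mathrm{link}([0,v]_i,\hat0)$.
- (C3) $\mathrm{link}([v,0]_i,\widehat{t+1})\vee\mathrm{link}([v,1]_i,\widehat{t+1})\leftarrow\mathrm{link}([u,v]_i,\hat t)$ for $0\le t\le m-2$.
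- (C4) $\mathrm{link}([v,1]_i,\hat m)\leftarrow\mathrm{link}([u,v]_i,\widehat{m-1})$.

In the binary version we write (C3) using the $s$ patterns with $(\bar y,0,1,\dots,1)$ for $\hat t$ and $(\bar y,1,0,\dots,0)$ for $\widehat{t+1}$. That version is computable in time polynomial in $s$ and the size of $\mathcal T$.

**Theorem 4.** *In both versions, $(B^\vee,e)$ represents $(\mathcal T,m)$ for inverse entailment, over all hypotheses and over the definite ones. There is also a definite program $B^\wedge$, computable from $B^\vee$ in polynomial time, such that $(B^\wedge,e)$ represents $(\mathcal T,m)$ over all hypotheses.*

*Proof.* Let $M_*$ consist of $F$ and the ground instances of (C1), and put
$$M_\omega=M_*\cup\{\mathrm{link}(\lambda_t(\omega),\hat t)\mid0\le t\le m\}.$$
Each $M_\omega$ is a model of $B^\vee\wedge\neg e$. For this, note that if an instance of a pattern has its body in $M_*$, then $*$ occurs in $\bar y$, so its head atoms are in $M_*$ too. Conversely, following (C2)–(C4) shows that every Herbrand model contains some $M_\omega$.

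Since there are two copies of $\mathbf A$, the intersection of the $M_\omega$ is $M_*$. The set of all atoms except $e$ is also a model. Hence the bottom set is $e\leftarrow M_*$, and an explaining hypothesis has no positive literal other than $e$.

For (R1), take
$$H_0=\bigl(e\leftarrow Q,\ \mathrm{link}(x_0,\hat0),\dots,\mathrm{link}(x_m,\hat m)\bigr).$$
It explains $e$ by Lemma 3(1), and the all-true interpretation satisfies $B^\vee\wedge H_0$. A substitution into the bottom set must send every $x_t$ to yes, and then Lemma 3(2) gives a tiling.

For (R2), let $\theta_\omega$ falsify $H$ in $M_\omega$. The atom $e$ is not in the body of $H$. Let $\Phi$ send every nonconstant trace that is not $U$-valued to $*$. Consider a body atom $\mathrm{link}(f,\bar g)$, in which $f$ is necessarily $U$-valued. Its image is in $M_*$ if $f$ is constantly yes, or if a member of $\bar g$ is sent to $*$.

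Otherwise choose $\omega$ with $f(\omega)\ne\mathrm{yes}$. No member of $\bar g$ takes the value $*$, so $\bar g(\omega)=\hat t$ for some $t$. Thus no member of $\bar g$ is $U$-valued. As none is sent to $*$, all are constant. It follows that $f(\omega')\in\{\lambda_t(\omega'),\mathrm{yes}\}$ for all $\omega'$. By (V3), the image is $\mathrm{link}(\mathrm{yes},\hat t)\in M_*$. So $H$ is derived.

Finally, each clause of $B^\vee$ has at most one negative literal. Reverse all signs, and add the head $e$ to each clause left without a positive literal. The result $B^\wedge$ is definite. Complementing every relation other than $e$ is a bijection between the models of $B^\vee\wedge\neg e$ and those of $B^\wedge\wedge\neg e$. So reversing the corresponding signs in hypotheses preserves explanation, derivability and the number of variables. The reversed $H_0$ has a positive literal and is therefore consistent with $B^\wedge$. Thus (R1) and (R2) carry over. ∎

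The unary version has arity four and settles row (b) for bounded arity. In the binary version $N=\exp_3(s)$, so Theorem 2 and Lemma 5 settle rows (a) and (b) for unbounded arity.

## 5. The Definite Case and Saturant Generalization

We now prove the lower bounds in row (c). Here the choice of $\omega$ is carried by the head of the hypothesis.

**Theorem 5.** *For either rule and definite hypotheses, $(\mathcal T,m)$ is represented by*

1. *a definite pair of arity four, computable in time polynomial in $2^m$ and the size of $\mathcal T$, and*
2. *a definite pair computable in time polynomial in $m$ and the size of $\mathcal T$.*

*Proof.* In both constructions $E$ is a ground atom with a new predicate $p$. The program $B$ consists of ground facts without $p$, and of rules with nonempty bodies which mention only $p$. Thus $M_0$ is the set of facts. No ground atom other than $E$ will imply $E$ under $B$. The bottom set is therefore $E\leftarrow M_0$, and the two rules derive the same definite hypotheses. Every definite hypothesis is consistent with $B$.

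Let a definite $H$ explain $E$. It is false in $M_0$, so its body does not mention $p$. It is false in the model consisting of all atoms without $p$, so its head has predicate $p$. Let $S$ be the set of heads of those ground instances of $H$ whose bodies lie in $M_0$. The least model of $B\wedge S$ satisfies $H$, so $B\wedge S\models E$. If $E\in S$, then $H$ is derived. In proving (R2) we may therefore assume $E\notin S$.

*Construction 1.* Use the members of $\Omega$, ok and $*$ as new constants. The facts are $F$ and
$$\mathrm{at}_t(\omega,\lambda_t(\omega)),\qquad\mathrm{at}_t(\mathrm{ok},\mathrm{yes}),\qquad\mathrm{at}_t(*,a)$$
for $0\le t\le m$, $\omega\in\Omega$ and $a\in U$. Put $E=p(\mathrm{ok})$. The only rule has head $E$ and body $\{p(\omega)\mid\omega\in\Omega\}$.

By Lemma 3, the hypothesis
$$p(v)\leftarrow Q,\ \mathrm{at}_0(v,x_0),\dots,\mathrm{at}_m(v,x_m)$$
is correct, and is derived only if there is a tiling. This proves (R1).

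For (R2), every $p(\omega)$ lies in $S$. Let $\theta_\omega$ produce it. The argument of the head then has the identity as its trace. Let $\Phi$ send the identity to ok, and every other nonconstant trace that is not $U$-valued to $*$.

Consider a body atom $\mathrm{at}_t(f,g)$. If $\Phi(f)=*$, its image is a fact. If $f$ is the identity, then $g=\lambda_t$ and the image is $\mathrm{at}_t(\mathrm{ok},\mathrm{yes})$. Otherwise $f$ is constant and different from $*$, so $g$ is constant and the image is again a fact. Hence $H$ is derived.

*Construction 2.* Let $p$ have arity $m+1$, and put $E=p(\mathrm{yes},\dots,\mathrm{yes})$. The facts are $F$. Take new constants $\#_0$ and $\#_1$, and write $p_i(\bar a)$ for the $p$-atom with arguments $\bar a$ padded on the right with $\#_i$. For $i,u,v\in\{0,1\}$ the rules are
$$
\begin{aligned}
E&\leftarrow p_0(),\ p_1(),\\
p_i()&\leftarrow p_i([0,0]_i),\ p_i([0,1]_i),\\
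p_i(\bar y,[u,v]_i)&\leftarrow p_i(\bar y,[u,v]_i,[v,0]_i),\ p_i(\bar y,[u,v]_i,[v,1]_i)&&(0\le|\bar y|\le m-2),\\
p_i(\bar y,[u,v]_i)&\leftarrow p_i(\bar y,[u,v]_i,[v,1]_i)&&(|\bar y|=m-1).
\end{aligned}
$$
For $\omega=(i,w)$ and $0\le t\le m+1$, put $A(\omega,t)=p_i(\lambda_0(\omega),\dots,\lambda_{t-1}(\omega))$.

The atom $E$ and each $A(\omega,t)$ with $t\le m$ is the head of exactly one ground rule, while $A(\omega,m+1)$ is the head of none. Unfolding $E$ gives a tree whose branches are $E,A(\omega,0),\dots,A(\omega,m+1)$ for $\omega\in\Omega$. A set of ground atoms implies $E$ under $B$ iff it meets every branch. In particular, no single atom other than $E$ does so.

By Lemma 3, the hypothesis $p(x_0,\dots,x_m)\leftarrow Q$ is correct, and is derived only if there is a tiling. This proves (R1).

For (R2), choose $\theta_\omega$ producing some $A(\omega,t_\omega)\in S$. Let $\Phi$ send every nonconstant trace that is not $U$-valued to yes. The body is sent into $F$ by (V2). Number the arguments of the head from 0 to $m$. The trace of argument $t$ takes the value $\lambda_t(\omega)$ or $\#_i$ at $\omega=(i,w)$, so it is nonconstant. If it is $U$-valued, it equals $\lambda_t$. In either case it is sent to yes, and $H$ is derived. ∎

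In Construction 1 we have $N=\exp_1(2^m)$, and in Construction 2 we have $N=\exp_2(m)$. Apply Theorem 2 and Lemma 5, with $m$ logarithmic in the input length in the first case and polynomial in the second. This settles row (c) and finishes the proof of Theorem 1.

## 6. Concluding Remarks

We have measured how far the conditions for completeness sought in [Yamamoto, 1997] can be relaxed. Without function symbols there is an exact, decidable condition on $(B,E)$, namely the one in the proof of Lemma 1. Its exponential height cannot be lowered. By the nondeterministic time hierarchy theorem [Seiferas *et al.*, 1978], every sufficient condition in NEXPTIME fails to recognize some pair for which inverse entailment is complete over all clauses. This holds already for ground facts of arity four. For definite programs of unbounded arity, the same is true of every sufficient condition in 2NEXPTIME.

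Testing short hypotheses does not settle the question either. For the facts of Section 4.3 built from $\mathcal T_*$, the first failure needs at least $2^{2^m}$ variables. For large $m$, Lemma 1 shows that no definite hypothesis is missed there at all.

We have not determined the height for ground facts of unbounded arity, with arbitrary clauses as hypotheses. Our results show that this problem is 2NEXPTIME-hard and belongs to 3NEXPTIME.

## References

[Furukawa *et al.*, 1997] K. Furukawa, T. Murakami, K. Ueno, T. Ozaki, and K. Shimazu. On a Sufficient Condition for the Existence of Most Specific Hypothesis in Progol. JSAI Research Report SIG-FAI-9603, 56–61, 1997.

[Gottlob, 1987] G. Gottlob. Subsumption and Implication. *Information Processing Letters*, 24:109–111, 1987.

[Idestam-Almquist, 1995] P. Idestam-Almquist. Generalization of Clauses under Implication. *J. of Artificial Intelligence Research*, 3:467–489, 1995.

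[Inoue, 2004] K. Inoue. Induction as Consequence Finding. *Machine Learning*, 55:109–135, 2004.

[Muggleton, 1995] S. Muggleton. Inverse Entailment and Progol. *New Generation Computing*, 13:245–286, 1995.

[Muggleton, 1998] S. Muggleton. Completing Inverse Entailment. In *Proceedings of ILP-98*. Springer, 1998.

[Muggleton and Page, 1994] S. Muggleton and C. D. Page. Self-Saturation of Definite Clauses. In *Proceedings of ILP-94*, 1994.

[Nienhuys-Cheng and de Wolf, 1996] S.-H. Nienhuys-Cheng and R. de Wolf. Least Generalizations and Greatest Specializations of Sets of Clauses. *J. of Artificial Intelligence Research*, 4:341–363, 1996.

[Plotkin, 1970] G. D. Plotkin. A Note on Inductive Generalization. *Machine Intelligence*, 5:153–163, 1970.

[Rouveirol, 1992] C. Rouveirol. Extensions of Inversion of Resolution Applied to Theory Completion. In *Inductive Logic Programming*, pages 63–92. Academic Press, 1992.

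[Seiferas *et al.*, 1978] J. I. Seiferas, M. J. Fischer, and A. R. Meyer. Separating Nondeterministic Time Complexity Classes. *J. of the ACM*, 25:146–167, 1978.

[ten Cate and Dalmau, 2012] B. ten Cate and V. Dalmau. A Note on the Product Homomorphism Problem and CQ-Definability. arXiv:1212.3534, 2012.

[van Emde Boas, 1997] P. van Emde Boas. The Convenience of Tilings. In *Complexity, Logic, and Recursion Theory*, pages 331–363. Marcel Dekker, 1997.

[Willard, 2010] R. Willard. Testing Expressibility Is Hard. In *Proceedings of CP 2010* (LNCS 6308), pages 9–23. Springer, 2010.

[Yamamoto, 1997] A. Yamamoto. Which Hypotheses Can Be Found with Inverse Entailment? Extended abstract; full version in *Proceedings of ILP-97*. Springer, 1997.

[Yamamoto *et al.*, 2012] Y. Yamamoto, K. Inoue, and K. Iwanuma. Inverse Subsumption for Complete Explanatory Induction. *Machine Learning*, 86:115–139, 2012.
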